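\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algpseudocode}
\usepackage{algorithm}
\usepackage[utf8]{inputenc}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Net}{\mathcal{N}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\artanh}{artanh}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}{\par\noindent{\bf Proof}.}{\hfill$\Box$\par\medskip}

\title{How many neurons should be added at once?\\ Optimal growth schedules for incremental training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
\small
{\bf Abstract}. Incremental training repeatedly appends neurons to a network, without changing its output, and then resumes a descent method. We ask whether the number of neurons appended at each stage matters. We answer for $\tanh$ networks with one hidden layer, trained along continuous descent paths. Appending $K$ neurons always opens a path to the optimal risk of width $K$. We prove that nothing more is guaranteed, however often the step is repeated. For all $K$ and $N$ there is a training set, fitted exactly by $K+1$ neurons, on which the best possible descent with increments at most $K$ retains $99\%$ of the initial risk up to width $N$. This determines the worst case of every growth schedule. For solvers that make full use of each stage, the least overhead in width is a factor $4$, attained by doubling, and it is $e$ for random schedules. Over all descent methods and all schedules the least overhead is $2$.
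\end{quote}

\section{Introduction}

A neural network is trained by minimizing a non-convex empirical risk
\[
\min_{\theta}\ R(\theta),
\]
and the width needed to make this risk small is rarely known in advance. A natural remedy is to train a narrow network first and to enlarge it as training goes on.

Fukumizu and Amari \cite{FA} introduced three maps $\alpha,\beta,\gamma$ which add a neuron and preserve the function computed by the network. They used them to produce stationary points of the larger network. The local geometry of these points is studied further in \cite{PS,DLS}. De Santis, Liuzzi, Lucidi and Tronci \cite{DLLT} extended the maps to any number $K$ of new neurons and to deep networks. Their Incremental Training Algorithm (ITA) alternates a descent method with the map $\alpha$, which gives the new neurons zero output weights. The sequence of increments $\{K_k\}$ is an input of ITA, and in their experiments the width is doubled at each stage.

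The argument in \cite{DLLT} for escaping the embedded stationary points applies just as well to a single new neuron. This suggests the following question.
\begin{quote}
\emph{Is adding $K$ neurons at once more powerful than adding them one at a time, if the whole network is retrained in between? If so, which schedule of increments is best?}
\end{quote}

To separate the effect of the schedule from the weaknesses of a particular optimizer, we let the solver follow any continuous descent path, with no bound on the weights. We call it \emph{thorough} if at each stage it does as well as an optimal choice of the new neurons, with the old ones either frozen or switched off. The solver that always finds the best point reachable by descent is thorough.

Our first contribution is a sharp limit on what repeated enlargements can achieve. With increments at most $K$, a thorough solver can fail, for as long as we wish, on data fitted exactly by $K+1$ neurons (Proposition \ref{trap}). In particular, a network grown one neuron at a time can reach any prescribed width and still miss a two-neuron teacher in $\R^3$. It follows that the worst-case width at which a thorough solver matches the best network of width $h$ is exactly
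\begin{equation}\label{B}
B(h)=\min\{K_1+\dots+K_k:\ K_k\ge h\}
\end{equation}
(Proposition \ref{exact}). All the stages before the first increment of size at least $h$ may be wasted.

Our second contribution is the resulting choice of schedule. Doubling matches width $h$ before width $4h$, and no deterministic schedule has a smaller constant. For random schedules the optimal constant is $e$ (Proposition \ref{four}). A solver which deliberately keeps neurons in reserve can match width $h$ at width $2h-1$. No descent method, thorough or not, improves on this factor $2$ (Proposition \ref{two}).

\medskip
The earlier guarantees for growing networks that we know depend on the size of the output weights of the target \cite{Jones,Barron} or on the number of samples \cite{TINY}. Our result shows that, with bounded increments, there is no guarantee for thorough solvers in terms of the width of the target and the input dimension alone. That greedy methods can be misled on a sum of two atoms is known for specially built dictionaries \cite{DT}. Here the dictionary consists of all $\tanh$ neurons, and the chosen atoms may move.

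The closest results on the landscape are those of Venturi, Bandeira and Bruna \cite{VBB} and of Kuditipudi et al.\ \cite{Kud}. The former construct bad valleys at any given width. The latter construct disconnected global minimizers at any given width, for a ReLU teacher with two neurons. We need valleys that a growing network is forced to enter, that persist under every enlargement by $K$ neurons, and that hide a teacher with exactly $K+1$ neurons. Our descent paths through unused neurons follow \cite{FB,Kud}. Finally, \eqref{B} is the cost in the online bidding problem. The constants $4$ and $e$ for that problem, and their use for incremental medians, are taken from Chrobak, Kenyon, Noga and Young \cite{CKNY}. What is new here is that retraining all the neurons does not reduce this cost.

Section \ref{s2} fixes the notation, and Section \ref{s3} describes what one enlargement makes possible. In Section \ref{s4} we build the difficult training sets, and in Section \ref{s5} we follow the incremental method on them. Section \ref{s6} determines the optimal schedules. Section \ref{s7} gives conclusions and open questions.

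\section{Network and Notation}\label{s2}

A network of width $H\ge0$ computes the function
\[
f(x,\theta)=c_0+\sum_{j=1}^H c_j\tanh(w_j^Tx+\sigma_j),\qquad x\in\R^n .
\]
We write $\Net_H$ for the set of these functions, so that $\Net_H\subset\Net_{H+1}$. Neuron $j$ is \emph{idle} if $c_j=0$. Given a training set $\{(x^p,y^p)\}_{p=1}^P$ with scalar labels, let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the inner product and the norm of its empirical measure. We put
\[
R(f)=\|f-y\|^2,\qquad R_h^*=\inf_{f\in\Net_h}R(f).
\]
As in the experiments of \cite{DLLT}, we thus have one hidden layer, the activation $\tanh$ and the mean squared error.

A \emph{descent path} is a continuous path in the parameter space along which the risk never exceeds its initial value. Trajectories of the gradient flow are examples. Our negative results hold for all descent paths, and the paths in our positive results have non-increasing risk.

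A \emph{schedule} is a sequence of positive integers $K_1,K_2,\dots$. We put $H_0=0$ and $H_k=K_1+\dots+K_k$. A \emph{run} starts from the network $f_0=0$ of width $0$. At stage $k$ it appends $K_k$ idle neurons with arbitrary input weights and biases, which is the map $\alpha$. It then follows a descent path in width $H_k$. The function computed at the end of the stage is $f_k$.

Since the infima $R_h^*$ need not be attained, we fix a tolerance $\tau>0$. The width at which a run \emph{matches} width $h\ge1$ is
\[
W(h)=\min\{H_k:\ k\ge1,\ R(f_k)\le R_h^*+\tau\}.
\]
Here and in \eqref{B}, $\min\emptyset=\infty$. Multiplying the labels and all the $c_j$ by a positive constant maps runs to runs and multiplies the risks by its square. The value of $\tau$ is therefore immaterial in statements about the worst training set.

\section{Adding $K$ neurons to the hidden layer}\label{s3}

The following is a version of the construction in \cite{FB,Kud}. We use the output bias to make the risk monotone.

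\begin{proposition}\label{path}
Let a network computing $f$ have at least $K$ idle neurons, and let $\psi\in\Net_K$ and $\lambda\in\{0,1\}$. There is a path with non-increasing risk from this network to one with risk at most $R(\lambda f+\psi)$. If $\lambda=0$ and initially at most $K$ neurons are not idle, the same holds at the end.
\end{proposition}
\begin{proof}
Move the input weights and biases of $K$ idle neurons to those of $\psi$. This does not change $f$. Let $u_0$ and $u_1$ be $f$ and $\lambda f+\psi$, each shifted by the constant that gives its residual mean zero. Move $c_0$ linearly to reach $u_0$. If $R(u_0)\le R(u_1)$, stop. Otherwise vary $c_0,c_1,\dots$ so as to follow
\[
u_\nu=(1-\nu)u_0+\nu u_1+\sqrt{\nu(1-\nu)}\,\|u_1-u_0\|,\qquad 0\le\nu\le1 .
\]
The last term is a constant function, hence orthogonal to both residuals. Expanding the square gives $R(u_\nu)=(1-\nu)R(u_0)+\nu R(u_1)$. If $\lambda=0$, only the neurons of $\psi$ have nonzero output weights at $\nu=1$.
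\end{proof}

We call a run \emph{thorough} if, for all $k\ge1$,
\begin{equation}\label{thorough}
R(f_k)\le \inf\big\{R(\lambda f_{k-1}+\psi):\ \lambda\in\{0,1\},\ \psi\in\Net_{K_k}\big\}+\tau .
\end{equation}
By Proposition \ref{path}, thorough runs exist for every schedule and every training set. Moreover, a solver that ends each stage within $\tau$ of the lowest risk reachable by a descent path is thorough.

\begin{remark}
ITA ends each stage at a point with a small gradient. This is compatible with \eqref{thorough}. One may prolong the stage by the gradient flow, along which $\int_0^\infty\|\nabla R\|^2\,dt<\infty$, until the gradient is as small as required.
\end{remark}

\begin{remark}\label{deep}
Proposition \ref{path} extends to deep networks when $\alpha$ adds $K$ neurons to every hidden layer, as in \cite[Section 4]{DLLT}. No new neuron then feeds an old neuron or the output. The new neurons can thus be arranged into any network of width $K$ and the same depth, and the rest of the proof involves only the output layer.
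\end{remark}

\section{Hiding $K+1$ neurons in a training set}\label{s4}

We place the inputs very close to the zero set of a teacher with $K+1$ neurons, and we encode the labels in their small displacement from that set. An additional coordinate $s$ offers many decoys. Each decoy reduces the risk by one unit and occupies one neuron that is steep in $s$. We shall prove that reading the displacement takes $K+1$ neurons that are \emph{not} steep in $s$. A well trained network must therefore give up a decoy before it can start to use the teacher.

\paragraph{The distribution.}
Fix integers $K\ge1$, $N\ge K+1$, $J\ge1$ and a real number $q\ge8$. Inputs are $x=(t,z,s)\in\R\times\R^K\times\R$. Let
\[
Q=[1,2]^K,\qquad \Omega=Q\times[1,J+1),\qquad \bar\Omega=Q\times[0,J+1),
\]
and write $b=\lfloor s\rfloor$ for the \emph{block} of $s$. On $Q$ define
\[
p(z)=1-\frac1K\sum_{i=1}^K\tanh z_i\in(0,\tfrac14),\qquad \varphi(z)=\artanh p(z).
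\]
For $(z,s)\in\bar\Omega$ and $\iota\in\{0,1\}$ put
\[
y_\iota(s)=\begin{cases}2\iota q^{b},& b\ge1,\\ 0,& b=0,\end{cases}
\qquad
x_\iota(z,s)=\Big(\artanh\big(p(z)+q^{-J-1}y_\iota(s)\big),\,z,\,s\Big).
\]
All these labels are produced by the teacher
\begin{equation}\label{teacher}
f^*(t,z,s)=q^{J+1}\big(\tanh t-p(z)\big)\in\Net_{K+1}.
\end{equation}
We have $q^{-J-1}y_\iota\le2/q\le1/4$, and $\artanh'\le4/3$ on $[0,1/2]$. Hence $x_0(z,s)$ and $x_1(z,s)$ differ only in the coordinate $t$, which lies for both in
\begin{equation}\label{segment}
[\varphi(z),\ \varphi(z)+3/q].
\end{equation}

Let $\mu$ be the law of $(x_\iota(z,s),y_\iota(s))$ when $\iota,z,s$ are independent and distributed as follows. The variables $\iota$ and $z$ are uniform. The variable $s$ has density $q^{-2b}$ on each block $b=1,\dots,J$. The remaining mass, which is at least $1/2$, is spread uniformly on $[0,1)$. Note that $\mathbb E_\mu\, y^2=2J$.

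For a network $f$, define on $\bar\Omega$ the normalized outputs
\[
F_\iota(z,s)=q^{-b}f(x_\iota(z,s)),
\]
and put
\begin{align*}
A(f)&=\int_\Omega\min\{2|F_0|,1\}\,dz\,ds,\\
\Delta(f)&=2\int_\Omega\min\{|F_1-F_0|,1\}\,dz\,ds,\\
\tilde R(f)&=\mathbb E_\mu\min\{(f(x)-y)^2,\ q^{2b+2}\}.
\end{align*}
The quantity $A$ bounds the gain from the decoys, $\Delta$ measures how well $f$ reads the displacement, and $\tilde R$ is a truncated risk. They satisfy
\begin{equation}\label{riskbound}
\tilde R(f)\ge 2J-A(f)-\Delta(f).
\end{equation}
Indeed, let $\ell(u,v)=\min\{\frac12u^2+\frac12(v-2)^2,\,2\}$. Since $q^2\ge4$, we have $\tilde R\ge\int_\Omega\ell(F_0,F_1)$. The function $\ell$ has values in $[0,2]$ and is $2$-Lipschitz in $v$, and $\ell(u,u)\ge2-\min\{2|u|,1\}$. Thus
\[
\ell(u,v)\ge2-\min\{2|u|,1\}-2\min\{|v-u|,1\},
\]
and \eqref{riskbound} follows because $\Omega$ has measure $J$.

\paragraph{Networks of one variable.}
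The output weights are unbounded, so we must control cancellations among neurons. Put $m=2^N$. We use an elementary inequality, in the spirit of Tur\'an's power sum method. If $U$ is a linear combination of at most $m$ exponentials $e^{\lambda_is}$ with real $\lambda_i\ge\lambda$, and $d>0$, then
\begin{equation}\label{turan}
|U(s)|\le\big((1+e^{-\lambda d})^m-1\big)\max_{1\le l\le m}|U(s+ld)| .
\end{equation}
To see this, expand the identity $\prod_i(1-e^{-\lambda_id}\mathsf T)U=0$, where $\mathsf T$ is the shift by $d$.

\begin{proposition}\label{slow}
Let $T(s)=c_0+\sum_jc_j\tanh(\omega_js+\sigma_j)$ have at most $N$ neurons.
\begin{itemize}
\item[(i)] Either $T\equiv0$, or $T$ has fewer than $2^N$ real zeros.
\item[(ii)] Suppose that all $|\omega_j|\le\Lambda_0$. On any arithmetic progression with step $d$ and at most $L$ terms, the maximum of $|T|$ is at most $C$ times its maximum on any $m$ consecutive terms. The constant $C$ depends only on $N,\Lambda_0,d,L$.
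\end{itemize}
\end{proposition}
\begin{proof}
Let $D=\prod_j(1+e^{2(\omega_js+\sigma_j)})$. Then $DT$ is a linear combination of at most $m$ real exponentials, and (i) follows from Rolle's theorem. In case (ii) their exponents lie in $[-2N\Lambda_0,2N\Lambda_0]$, and $|D'/D|\le2N\Lambda_0$. By \eqref{turan},
\[
|T(s)|\le C_1\max_{1\le l\le m}|T(s+ld)|,\qquad C_1=(1+e^{2N\Lambda_0d})^m\,e^{2N\Lambda_0md}.
\]
By reflection, the same holds with $-d$ in place of $d$. Extending the given $m$ terms one term at a time, we obtain (ii) with $C=C_1^L$.
\end{proof}

The \emph{centre} of a neuron $\tanh(\omega s+\sigma)$ with $\omega\ne0$ is $-\sigma/\omega$.

\begin{proposition}\label{steep}
Given $N$ and $\Lambda_0,d,\eta>0$, there is $\Lambda_1>\Lambda_0$ with the following property. Let $\chi$ be a network of one variable with at most $N$ neurons, each of which is either slow, $|\omega_j|\le\Lambda_0$, or steep, $|\omega_j|\ge\Lambda_1$. Let $\chi^\flat$ be obtained by replacing $\tanh$ with $\sign$ in the steep neurons. If no steep neuron has its centre in $I=[s_0-2md,s_0+2md]$, then
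\[
|\chi(s_0)-\chi^\flat(s_0)|\le\eta\max_{|l|\le2m}|\chi(s_0+ld)| .
\]
\end{proposition}
\begin{proof}
On $I$, the function $\chi^\flat$ coincides with a network $T$ having only slow neurons. Write $\chi=T+V^++V^-$ on $I$. Here $V^+$ collects the terms $c_j(\tanh-\sign)(\omega_js+\sigma_j)$ of the steep neurons centred to the right of $I$, and $V^-$ those centred to the left. Let $M,M^0,M^+,M^-$ be the maxima of $|\chi|,|T|,|V^+|,|V^-|$ over the points $s_0+ld$ with $|l|\le2m$.

A term of $V^+$ with centre $s_j$ is a multiple of $E_j/(1+E_j)$, where $E_j=e^{2|\omega_j|(s-s_j)}\in(0,1)$ on $I$. The product $D^+=\prod_j(1+E_j)$ lies in $[1,m]$ on $I$. Also, $D^+V^+$ is a linear combination of fewer than $m$ exponentials, all with exponent at least $2\Lambda_1$. Put $\kappa=m\big((1+e^{-2\Lambda_1d})^m-1\big)$. By \eqref{turan} and its reflection,
\begin{equation}\label{tails}
\begin{aligned}
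|V^+(s_0+ld)|&\le\kappa M^+ &&\text{for } -2m\le l\le m,\\
|V^-(s_0+ld)|&\le\kappa M^- &&\text{for } -m\le l\le 2m .
\end{aligned}
\end{equation}
Take $\Lambda_1$ so large that $\kappa<1$. Then $M^+$ is zero or is attained at some $l>m$, and so $M^+\le M+M^0+\kappa M^-$. Likewise $M^-\le M+M^0+\kappa M^+$. Proposition \ref{slow}(ii), together with \eqref{tails} for $|l|\le m$, gives
\[
M^0\le C\big(M+\kappa(M^++M^-)\big),
\]
where $C$ does not depend on $\Lambda_1$. If $(2C+1)\kappa\le1/2$, these three inequalities imply $M^++M^-\le4(1+C)M$. By \eqref{tails} at $l=0$,
\[
|\chi(s_0)-T(s_0)|\le4\kappa(1+C)M .
\]
Since $\kappa\to0$ as $\Lambda_1\to\infty$, the claim follows.
\end{proof}

\paragraph{Level sets of $K$ neurons.}
A network with $K$ neurons and $K+1$ inputs is constant in some direction, whereas the graph of $\varphi$ is curved in every direction.

\begin{proposition}\label{level}
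There is a constant $C_K$ with the following property. Let $\psi(t,z)$ be a network on $\R\times\R^K$ with at most $K$ neurons, and let $\delta>0$. The set of $z\in Q$ for which $\sign\psi(\cdot,z)$ is not constant on $[\varphi(z),\varphi(z)+\delta]$ has measure at most $C_K\sqrt\delta$.
\end{proposition}
\begin{proof}
On $(0,1)$ we have $\artanh'\ge1$ and $\artanh''\ge0$. Hence, on $Q$,
\[
\nabla^2\varphi\succeq\nabla^2p=\frac2K\,\mathrm{diag}\Big(\frac{\tanh z_i}{\cosh^2z_i}\Big)\succeq c\,\mathrm{Id}
\]
for some $c=c(K)>0$. Choose $(\xi_0,\xi)\ne0$ in $\R\times\R^K$ orthogonal to all the weight vectors of $\psi$. If $\xi=0$, then $\psi$ does not depend on $t$ and the set is empty. Otherwise let $|\xi|=1$, and fix a line $z=z^0+r\xi$, $r\in\R$. Then
\[
\psi(t,z^0+r\xi)=\chi(t-r\xi_0),\qquad \chi=\psi(\cdot,z^0).
\]
If $\chi\equiv0$, the line does not meet our set. If not, $\chi$ has fewer than $2^K$ zeros by Proposition \ref{slow}(i). At each point of our set on the line, one of these zeros $a$ satisfies
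\[
v(r):=\varphi(z^0+r\xi)-r\xi_0\in[a-\delta,a].
\]
We have $v''\ge c$ on the interval where the line meets $Q$. This interval splits into at most two on which $v$ is monotone, and on each of them $|v(r)-v(r')|\ge c(r-r')^2/2$. Each zero thus accounts for a set of length at most $2\sqrt{2\delta/c}$. Integrating over the lines parallel to $\xi$ that meet $Q$ proves the claim.
\end{proof}

\paragraph{Counting the neurons.}
We can now show that the same neuron cannot serve both a decoy and the teacher.

\begin{proposition}\label{count}
Fix $K,N,J$ and $\eta>0$. For all sufficiently large $q$, every $f\in\Net_H$ with $H\le N$ and $\tilde R(f)\le2J+2$ satisfies
\[
A(f)\le H+\eta .
\]
If in addition $\Delta(f)\ge1/4$, then $A(f)\le H-K-1+\eta$.
\end{proposition}
\begin{proof}
Suppose that one of the two assertions fails along a sequence $q\to\infty$, for networks $f=f^{(q)}$ of a fixed width $H$. Let $\omega_j$ be the weight of the input $s$ in neuron $j$. After passing to a subsequence, each neuron is either \emph{slow}, with $|\omega_j|\le\Lambda_0$ along the sequence, or \emph{steep}, with $|\omega_j|\to\infty$. Let $S$ be the number of steep neurons. It suffices to prove that
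\begin{equation}\label{goal}
\limsup A(f)\le S,\qquad\text{and}\qquad \Delta(f)\to0\ \text{ if } H-S\le K .
\end{equation}
Indeed $S\le H$, and if $\Delta(f)\ge1/4$ along the sequence, then $S\le H-K-1$.

We extend functions on $\bar\Omega$ by zero. We call a sequence of functions $U$ \emph{tight} if
\[
\lim_{M\to\infty}\ \limsup_{q\to\infty}\ \mathrm{meas}\{|U|>M\}=0 .
\]
The maximum of a fixed finite number of translates of a tight sequence is tight. The product of a tight sequence and a sequence of numbers tending to zero tends to zero in measure. The bound on $\tilde R$ gives
\[
\int_{\bar\Omega}\min\{F_0^2,q^2\}\le4J+4,\qquad \int_{\Omega}\min\{(F_1-2)^2,q^2\}\le4J+4,
\]
and $F_1=F_0$ on block $0$. Hence $F_0$ and $F_1$ are tight.

Let $f^\flat$ be $f$ with $\tanh$ replaced by $\sign$ in the steep neurons, and let $F_\iota^\flat$ be its normalized outputs. We establish \eqref{goal} in three parts.

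\medskip\noindent
Part a): $F_\iota-F_\iota^\flat\to0$ in measure on $\bar\Omega$.

\smallskip\noindent
Fix $d>0$. For fixed $\iota$ and $z$, and $s$ in a fixed block, the coordinate $t$ of $x_\iota(z,s)$ is constant. So $s\mapsto f(x_\iota(z,s))$ is there a network of one variable with weights $\omega_j$. Discard the $s$ within distance $2md$ of an end of the block or of the centre of a steep neuron. For each $\iota$, this removes from $\bar\Omega$ a set of measure at most $4md(N+1)(J+1)$. On the rest, Proposition \ref{steep} gives
\[
|F_\iota-F_\iota^\flat|(z,s)\le o(1)\max_{|l|\le2m}|F_\iota(z,s+ld)| ,
\]
with $o(1)$ independent of $(z,s)$. The right side tends to zero in measure. Since $d$ is arbitrary, Part a) follows. In particular, $F_0^\flat$ and $F_1^\flat$ are tight.

\medskip\noindent
Part b): $\limsup A(f)\le S$.

\smallskip\noindent
Fix $\rho\in(0,1)$ and put $d=\rho/m$. For fixed $z$, the points $x_0(z,s)=(\varphi(z),z,s)$ of all the blocks lie on one line, on which each steep neuron has one centre. Call $b\in\{1,\dots,J\}$ \emph{marked} for $z$ if one of these centres lies in $[b-\rho,b+1-\rho)$. These intervals are disjoint, so at most $S$ blocks are marked.

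Let $b$ be unmarked. On $[b-\rho,b+1-\rho)$, the function $f^\flat(x_0(z,\cdot))$ coincides with a network having only slow neurons. Let $s\in[b,b+1-\rho)$. Exactly $m$ consecutive points $s-ld$ lie in $[b-\rho,b)$, and they have $1\le l\le1/d$. At these points $f^\flat=q^{b-1}F_0^\flat$, whereas at $s$ we have $f^\flat=q^bF_0^\flat$. Proposition \ref{slow}(ii) therefore gives
\[
|F_0^\flat(z,s)|\le\frac Cq\,\max_{1\le l\le1/d}|F_0^\flat(z,s-ld)| ,
\]
with $C$ independent of $q,z,s$. The right side tends to zero in measure. The inequality holds on $\Omega$ outside a set of measure at most $S+J\rho$. With Part a) this yields $\limsup A(f)\le S+J\rho$, and $\rho$ is arbitrary.

\medskip\noindent
Part c): $\Delta(f)\to0$ if $H-S\le K$.

\smallskip\noindent
Write
\[
f^\flat=T+\sum_{j\ \mathrm{steep}}c_j\sign u_j,
\]
where $T\in\Net_K$ and the $u_j$ are affine. Fix $\varepsilon,M>0$ and $s\in[1,J+1)$, and regard all functions as functions of $(t,z)$. We apply Proposition \ref{level} with $\delta=3/q$, as \eqref{segment} allows.

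Apply it first to each $\tanh u_j$. Outside a set of $z$ of measure at most $NC_K\sqrt{3/q}$, every $\sign u_j$ has the same value at $x_0(z,s)$ and at $x_1(z,s)$. Then $f^\flat=T+a$ at both points. The number $a$ belongs to a set of at most $3^N$ numbers, and this set does not depend on $z$.

Suppose moreover that $|F_0^\flat|,|F_1^\flat|\le M$ and $|F_1^\flat-F_0^\flat|>\varepsilon$ at $(z,s)$. Then $l\varepsilon$ lies strictly between $F_0^\flat$ and $F_1^\flat$ for some integer $l$ with $|l|\le M/\varepsilon$. So the network $T+a-q^bl\varepsilon$, which has at most $K$ neurons, changes sign on \eqref{segment}. Applying Proposition \ref{level} to each of these networks and integrating in $s$, we see that the subset of $\Omega$ where
\[
|F_0^\flat|\le M,\qquad |F_1^\flat|\le M,\qquad |F_1^\flat-F_0^\flat|>\varepsilon
\]
has measure at most
\[
J\big(N+3^N(2M/\varepsilon+1)\big)C_K\sqrt{3/q}\ \longrightarrow\ 0 .
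\]
By tightness, $F_1^\flat-F_0^\flat\to0$ in measure on $\Omega$. Part a) then gives $\Delta(f)\to0$.
\end{proof}

\paragraph{The training set.}
It remains to pass to a finite sample and to check that the decoys are always available. We write $G(f)=R(0)-R(f)$ for the \emph{gain} of $f$.

\begin{proposition}\label{barrier}
Let $K\ge1$ and $N\ge K+1$ be integers, and let $\epsilon\in(0,1)$. There is a finite training set in $\R^{K+2}\times\R$ with
\[
R^*_{K+1}=0,\qquad R(0)\ge(N+1)/\epsilon,
\]
and there is a functional $\Delta$ on $\Net_N$, continuous in the parameters and with $\Delta(0)=0$, such that the following hold for all $H\le N$ and $f\in\Net_H$ with $G(f)\ge0$.
\begin{itemize}
\item[(i)] If $\Delta(f)\le1/4$, then $G(f)\le H+1/2$.
\item[(ii)] If $\Delta(f)=1/4$, then $G(f)\le H-K-1/2$.
\item[(iii)] If $\Delta(f)\le1/4$ and $1\le k\le N-H$, there is $\psi\in\Net_k$ with
\[
G(f+\psi)\ge G(f)+k\Big(1-\frac1{8N}\Big).
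\]
\end{itemize}
\end{proposition}
\begin{proof}
Put $\eta=1/(24N)$. Choose an integer
\[
J\ge\max\big\{8(4N+2)/\eta^2,\ (N+1)/\epsilon\big\},
\]
and then $q\ge8$ as in Proposition \ref{count}. We take the functional $\Delta$ defined above, which is continuous by dominated convergence.

The decoys are the functions $g_b=q^b\,\mathbf 1_{\{s\ge b\}}$, for $b=1,\dots,J$. Let $\bar g=\sum_bg_b$. On block $b'\ge1$ we have $\mathbb E_\mu[y\mid s]=q^{b'}$ and $0\le\bar g\le\frac87q^{b'}$, while $\bar g=0$ on block $0$. Therefore
\[
\mathbb E_\mu(2yg_b-g_b^2)=\sum_{b'=b}^Jq^{-2b'}(2q^{b'+b}-q^{2b})\ge1,\qquad \mathbb E_\mu\,\bar g^2<2J .
\]

We use two standard facts. First, the sets $\{(x,r):f(x)>r\}$ with $f\in\Net_N$ form a class of finite VC dimension \cite{KM,AB}. Second, the law of large numbers holds uniformly over a bounded, suitably measurable class of functions whose subgraphs have finite VC dimension \cite[Sections 2.4 and 2.6]{VW}. The integrands defining $\tilde R$ are bounded by $q^{2J+2}$ and are continuous in the parameters, so measurability is no issue. Their subgraphs have finite VC dimension, because for $0\le r<q^{2b+2}$ the integrand exceeds $r$ exactly when $f(x)>y+\sqrt r$ or $-f(x)>-y+\sqrt r$.

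Hence there is a finite sample from $\mu$, with no integer value of $s$, such that
\begin{equation}\label{sample}
\begin{gathered}
R(f)\ge\tilde R(f)-\eta\quad\text{for all } f\in\Net_N,\qquad |R(0)-2J|\le\eta,\\
2\langle y,g_b\rangle-\|g_b\|^2\ge1-\eta\quad\text{for all } b,\qquad \|\bar g\|^2\le2J .
\end{gathered}
\end{equation}
This is our training set. By \eqref{teacher} we have $R^*_{K+1}=0$, and $R(0)\ge J\ge(N+1)/\epsilon$.

Let $G(f)\ge0$. Then $\tilde R(f)\le2J+2\eta$, so Proposition \ref{count} applies. By \eqref{riskbound} and \eqref{sample},
\[
G(f)\le A(f)+\Delta(f)+2\eta .
\]
Since $3\eta\le1/4$, this proves (i) and (ii).

For (iii), note that $G(f)=2\langle f,y\rangle-\|f\|^2\ge0$ implies $G(f/2)\ge\|f\|^2/4$. Also $\Delta(f/2)\le\Delta(f)\le1/4$. Applying (i) to $f/2$ gives $\|f\|^2\le4N+2$. Consequently
\begin{align*}
\frac1J\sum_{b=1}^J\big(G(f+g_b)-G(f)\big)&\ge1-\eta-\frac2J\langle f,\bar g\rangle\\
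&\ge1-\eta-\sqrt{\frac{8(4N+2)}J}\ \ge\ 1-2\eta .
\end{align*}
So some $g_b$ increases the gain by at least $1-2\eta$. On the sample, $g_b$ is the limit as $\omega\to\infty$ of the functions
\[
\tfrac12q^b\big(1+\tanh(\omega(s-b))\big)\in\Net_1 .
\]
One of them increases the gain by at least $1-3\eta=1-1/(8N)$. It depends only on $s$, so adding it leaves $F_1-F_0$, and hence $\Delta$, unchanged. Repeating the argument $k$ times proves (iii).
\end{proof}

Since $R(0)\ge(N+1)/\epsilon$, part (i) has the following consequence:
\begin{equation}\label{high}
f\in\Net_N,\quad \Delta(f)\le\tfrac14\qquad\Longrightarrow\qquad R(f)\ge\max\big\{\tfrac12,\ (1-\epsilon)R(0)\big\}.
\end{equation}

\section{Adding neurons in several stages}\label{s5}

\begin{proposition}\label{trap}
Let $K\ge1$, $N\ge K+1$, $\epsilon\in(0,1)$ and $\tau>0$. There is a finite training set in $\R^{K+2}\times\R$, fitted exactly by a network of width $K+1$, with the following property. For every schedule, every thorough run and every $k$ with
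\[
K_1,\dots,K_k\le K\qquad\text{and}\qquad H_k\le N,
\]
we have $R(f_k)\ge(1-\epsilon)R(0)$ and $R(f_k)>\tau$.
\end{proposition}
\begin{proof}
By the scaling noted in Section \ref{s2}, we may assume that $\tau=1/(8N)$. Take the training set of Proposition \ref{barrier}. We prove by induction on $i\le k$ that
\begin{equation}\label{induction}
\Delta(f_i)<\frac14,\qquad G(f_i)\ge H_i\Big(1-\frac1{4N}\Big).
\end{equation}
This holds for $i=0$. Assume it for $i-1$. Appending the new neurons changes neither $\Delta$ nor $G$. Along the descent path of stage $i$,
\[
G\ \ge\ G(f_{i-1})\ \ge\ \max\{0,\ H_{i-1}-\tfrac14\}\ \ge\ \max\{0,\ H_i-K-\tfrac14\}.
\]
By Proposition \ref{barrier}(ii) with $H=H_i$, the functional $\Delta$ never equals $1/4$ on this path. By continuity, $\Delta(f_i)<1/4$. Next, Proposition \ref{barrier}(iii) and \eqref{thorough} with $\lambda=1$ give
\begin{equation}\label{progress}
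G(f_i)-G(f_{i-1})\ge K_i\Big(1-\frac1{8N}\Big)-\frac1{8N}\ge K_i\Big(1-\frac1{4N}\Big).
\end{equation}
This proves \eqref{induction}. The conclusion follows from \eqref{high}.
\end{proof}

The worst case of an arbitrary schedule is now determined.

\begin{proposition}\label{exact}
Let $h\ge1$, and let $B(h)$ be given by \eqref{B}.
\begin{itemize}
\item[(i)] On every training set, every thorough run has $W(h)\le B(h)$.
\item[(ii)] For every $N\ge h$ there is a training set, independent of the schedule, on which every thorough run has $W(h)\ge\min\{B(h),N+1\}$.
\end{itemize}
In particular, the supremum of $W(h)$ over training sets and thorough runs is $B(h)$.
\end{proposition}
\begin{proof}
If $K_k\ge h$, then \eqref{thorough} with $\lambda=0$ gives $R(f_k)\le R^*_h+\tau$, which is (i). For $h=1$, part (ii) holds because $W(1)\ge H_1=B(1)$. For $h\ge2$, take the training set of Proposition \ref{trap} with $K=h-1$. If $H_k<\min\{B(h),N+1\}$, then $K_1,\dots,K_k\le K$ and $H_k\le N$. Hence $R(f_k)>\tau=R_h^*+\tau$.
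\end{proof}

\begin{remark}
The failure in Proposition \ref{trap} is not a stagnation. By \eqref{progress}, each stage lowers the risk in proportion to the number of new neurons. So each stage does escape the points embedded from the preceding one, as intended in \cite{DLLT}. Yet on the same data a single stage with $K+1$ neurons has a descent path to zero risk, by Proposition \ref{path}.
\end{remark}

\begin{remark}
The lower bounds use only that an enlargement preserves the function computed by the network. They therefore hold also for the maps $\beta$ and $\gamma$, and for any rule that selects the new neurons from the data.

In Proposition \ref{trap} the first stage may also start from a random point, as in ITA, provided that it ends with $R(f_1)\le R^*_{H_1}+\tau$. Indeed, the second inequality in \eqref{induction} then holds for $i=1$ by Proposition \ref{barrier}(iii). If $\Delta(f_1)\ge1/4$, some $\nu f_1$ with $0<\nu\le1$ has $\Delta=1/4$, and it has $G\ge0$ by concavity. This contradicts Proposition \ref{barrier}(ii), since $H_1\le K$.
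\end{remark}

\section{The choice of the schedule}\label{s6}

We define the \emph{overhead} of a schedule as the supremum of $W(h)/h$ over all $h\ge1$, all training sets and all thorough runs. For a random schedule, drawn independently of the training set, we replace $W(h)$ by its expectation.

In \emph{online bidding}, a player submits increasing bids until one reaches an unknown threshold $h$, and pays the sum of the bids. We use the following result \cite[Theorem 4(b) of the arXiv version]{CKNY}. If $c<4$, then for some $n$ no deterministic strategy with bids in $\{1,\dots,n\}$ pays at most $ch$ for every $h\in\{1,\dots,n\}$. If $c<e$, the same is true for randomized strategies and their expected payment. The two schedules below are the classical optimal bidding strategies.

\begin{proposition}\label{four}
\begin{itemize}
\item[(i)] Every deterministic schedule has overhead at least $4$. The doubling schedule $K_1=1$, $K_{k+1}=H_k$ has overhead $4$.
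\item[(ii)] Every random schedule has overhead at least $e$. The schedule $K_k=\lfloor e^{k-1+\xi}\rfloor$, with $\xi$ uniform on $[0,1)$, has overhead $e$.
\end{itemize}
\end{proposition}
\begin{proof}
By Proposition \ref{exact}, the overhead of a deterministic schedule is $\sup_hB(h)/h$. The training sets in that proposition do not depend on the schedule. Letting $N\to\infty$ and using monotone convergence, we find that the overhead of a random schedule is $\sup_h\mathbb E\,B(h)/h$.

A schedule of finite overhead gives a bidding strategy on $\{1,\dots,n\}$: bid $\min\{K_k,n\}$ whenever this exceeds all previous bids. It pays at most $B(h)$ against the threshold $h$. The two lower bounds follow.

For the doubling schedule, $B(1)=1$. If $h\ge2$, the first $k$ with $K_k\ge h$ has $k\ge3$, and
\[
B(h)=2K_k=4K_{k-1}\le4(h-1).
\]
For the random schedule, the first $k$ with $K_k\ge h$ has $e^{k-1+\xi}=he^{\xi'}$, with $\xi'$ uniform on $[0,1)$. Summing a geometric series gives $B(h)\le he^{\xi'}e/(e-1)$, whose expectation is $eh$.
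\end{proof}

\begin{remark}
A constant increment $K$ has $B(h)=\infty$ for all $h>K$. The increments $K_k=k$ have $B(h)=h(h+1)/2$. The geometric increments $K_k=\lceil r^k\rceil$ with $r>1$ have
\[
\limsup_{h\to\infty}\frac{B(h)}h=\frac{r^2}{r-1},
\]
which is minimal only for $r=2$. The schedule used in \cite{DLLT}, doubling from width $10$, has $B(h)\le4(h-1)$ for all $h>10$.
\end{remark}

We finally drop the requirement of thoroughness. A solver may then leave neurons idle until it has collected enough of them, as in Algorithm \ref{alg}. We show that this is optimal among all runs, even those whose schedule and paths are chosen with full knowledge of the data.

\begin{algorithm}[htb]
\caption{Incremental training with a reserve}\label{alg}
\begin{algorithmic}[1]
\State {\bf Data}: a tolerance $\tau>0$. Start from the zero network of width $0$.
\For{$h=1,2,\dots$}
\State Append idle neurons, one per stage, until the width is $2h-1$.
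\State Choose $\psi\in\Net_h$ with $R(\psi)\le R_h^*+\tau$.
\State Follow the path of Proposition \ref{path} with $K=h$ and $\lambda=0$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{two}
\begin{itemize}
\item[(i)] On every training set, Algorithm \ref{alg} defines a run with $W(h)\le2h-1$ for all $h$.
\item[(ii)] For every $K\ge1$ there is a training set on which every run, with any schedule, satisfies
\[
W(K+1)\ge2K+1\qquad\text{or}\qquad W(h)\ge2h\ \text{ for some } h\le K .
\]
\end{itemize}
Thus $2$ is the least constant $c$ such that every training set admits a run with $W(h)\le ch$ for all $h$.
\end{proposition}
\begin{proof}
(i) By induction, at most $h-1$ neurons are not idle when iteration $h$ begins. At width $2h-1$ there are thus at least $h$ idle neurons. Proposition \ref{path} leads to risk at most $R_h^*+\tau$, with at most $h$ neurons that are not idle.

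(ii) Put $N=2K$, rescale so that $\tau=1/(8N)$, and take the training set of Proposition \ref{barrier} with $\epsilon=1/2$. Suppose that $W(K+1)\le2K$. At that width the risk is at most $\tau$, so $\Delta>1/4$ by \eqref{high}. Let $k$ be the first stage during which $\Delta$ takes the value $1/4$. Then $H_k\le2K$. The gain never falls below its value at the start of a stage, so Proposition \ref{barrier}(ii) gives
\[
0\le G(f_i)\le H_k-K-\tfrac12\qquad\text{for all } i<k .
\]
Put $h=H_k-K$, so that $1\le h\le K$. By Proposition \ref{barrier}(iii) with $f=0$, we have $R(0)-R_h^*\ge h-1/8$. Matching width $h$ thus requires a gain of at least $h-1/4$, which no $f_i$ with $i<k$ has. Hence $W(h)\ge H_k=h+K\ge2h$.

In both cases $\sup_hW(h)/h\ge2-1/(K+1)$, and $K$ is arbitrary.
\end{proof}

\section{Conclusions}\label{s7}

Adding several neurons at once is strictly more powerful than adding them one at a time, even with ideal retraining in between. For a thorough solver, the only optimum guaranteed is that of a network as wide as the largest single increment so far. The doubling rule used in the experiments of \cite{DLLT} has the best possible worst-case constant for such solvers. Any continuous descent that is to keep pace with the best network of every width needs a factor $2$ more neurons in the worst case.

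These results describe what is reachable by continuous descent. The solvers in the positive statements are benchmarks rather than efficient algorithms, and a discrete method with long steps, such as L-BFGS, may jump over a barrier. The difficult training sets have labels on widely different scales and a teacher with very large output weights. Their input dimension is $K+2$, and we give no bound on their size. It remains open whether a fixed dimension and a number of samples polynomial in $N$ suffice. By Remark \ref{deep} the upper bounds hold for deep networks as well, but we have proved the lower bounds only for one hidden layer.

\end{document}
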